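\documentclass[letterpaper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title[A bounded number of profiles suffices]{A bounded number of profiles suffices for likelihood inference of large trees with short edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

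\begin{document}

\begin{abstract}
Profile mixture models are fitted to protein alignments with a few dozen classes, although every site may have its own amino acid profile. Identifiability theorems do not say whether such an approximation gives the right tree. We show that it does on large binary trees with short edges. Suppose substitution rates lie in a fixed positive range, and edge lengths lie in $[f,g]$, where $g$ is a small constant and $f>0$ is arbitrary. Fitted lengths are confined to a fixed interval containing $[f,g]$ with a margin. Then one finite catalogue of classes serves for all sufficiently large numbers $n$ of taxa, all such trees, and all assignments of profiles and rates to sites: maximum likelihood returns the true topology, with high probability, from $O(\log n)$ sites. The same holds when a profile is estimated at every site, and for posterior mean site frequencies computed on a guide tree that fits well enough. Some restriction on lengths is necessary. With equal exchangeabilities and with all true and fitted edges long, an $m$-class analysis is inconsistent on some large trees whenever there are more than $m$ true profiles.
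\end{abstract}

\maketitle

\section{Introduction}

A profile mixture model describes protein evolution on a tree by sorting the sites of an alignment into classes. The classes share a matrix of exchangeabilities, and each has its own rate and its own amino acid frequencies, or \emph{profile}. Here we ask how many classes maximum likelihood needs in order to find the right tree, when the sites do not really fall into classes at all.

\medskip

These models were introduced by Lartillot and Philippe \cite{LP04}, and are used mainly because they reduce long branch attraction \cite{LBP07}. Likelihood analyses usually take their profiles from a fixed catalogue of 10 to 60 \cite{QGL08}. For large data sets the mixture is often replaced by one posterior mean profile per site, computed on a guide tree. This is the PMSF method \cite{WMSR18}. An older approach estimates a separate profile at every site \cite{Bru96}, and has been questioned because its number of parameters grows with the data \cite{Rod13}.

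Yourdkhani, Allman, and Rhodes \cite{YAR21} proved that the parameters of a profile mixture with 20 states, fewer than 74 classes, and at least 9 taxa are generically identifiable. Related results for other mixtures appear in \cite{RS12,KS25}. Such theorems support inference when the data come from a member of the fitted family. But a site's profile reflects its particular place in a protein, and a short list of profiles can only be an approximation. Simulations by Ba\~nos, Susko, and Roger \cite{BSR24} suggest that a good approximation is enough. On the other hand, unmodeled variation across sites can make likelihood inconsistent \cite{Cha96,SV07}, and unrestricted variation can destroy identifiability \cite{SSH94}.

A continuity argument cannot settle the matter for large trees. A fixed error in the profile of a site changes its log-likelihood by an amount proportional to the number $n$ of taxa, while a single wrong split changes it by a bounded amount. Comparing the two would require a catalogue that grows with $n$.

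\medskip

Our main result, Theorem \ref{thm:main}, shows that no such growth is needed when edges are short. Each site may have its own reversible rate matrix, with off-diagonal entries in $[1/K,K]$. The true edge lengths lie in $[f,g]$, where $g$ depends only on $K$ and the number of states, and $f>0$ is arbitrary. Fitted lengths range over a fixed interval containing $[f,g]$ with a margin. Then there is an $\varepsilon>0$, independent of $n$, with the following property. For large $n$ and at least $C\log n$ sites, with high probability, \emph{every} likelihood analysis that uses matrices in this range and fits the data to within $\varepsilon$ per taxon and site returns exactly the true topology. It also returns every edge length to a prescribed accuracy, up to a common scale. The analysis may use a different mixture at each site, and may choose these mixtures after seeing the data.

It follows that one finite catalogue works for all such trees and all site profiles (Corollary \ref{cor:catalogue}). So do separately estimated profiles, and so does PMSF, even if a small fixed proportion of the edges of its guide tree are wrong (Corollaries \ref{cor:sitewise} and \ref{cor:pmsf}). Since $f$ may be far smaller than $g^2$, the trees covered include the configurations in which long branch attraction classically occurs \cite{Fel78}.

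Long edges behave differently. Theorem \ref{thm:long} treats equal exchangeabilities without rate variation, with true and fitted lengths all above a constant. There an $m$-class analysis is inconsistent on some large trees whenever the true distribution has more than $m$ profiles, however close together they are.

\smallskip

Three earlier works are closest to ours. Mossel and Roch \cite{MR13} observed that on a large tree a single site nearly reveals its own rate, and built a polynomial-sample algorithm for nonparametric rate variation on this fact. Proposition \ref{prop:sites} uses their idea. Roch and Sly \cite{RS17} proved that maximum likelihood needs only $O(\log n)$ sites, for a correctly specified symmetric model with edge lengths on a known grid. Their range of lengths extends to the Kesten--Stigum bound and is larger than ours. Our modifications of a tree are a form of their blow-up distance, and Proposition \ref{prop:KL} is a counterpart of their main estimate. Clancy, Lyu, and Roch \cite{CLR25} showed that the expected Hessian in the edge lengths is diagonally dominant, for the two-state symmetric model with short edges of comparable lengths. Proposition \ref{prop:fisher} gives a normalized version at the true parameter, for reversible models and with no condition on ratios of lengths.

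The proof shows that the effect of model error on a comparison of two trees is proportional to the number of edges in which they differ, rather than to $n$. For this we combine a Peierls estimate with the two-copy argument of van den Berg \cite{vdB93}. The Hessian bound then shows that the small biases in the fitted lengths do not accumulate across the tree.

The constants in our arguments are not explicit and would be far from practical. In particular, we do not certify any published catalogue. Invariable sites and zero frequencies are excluded by the bounds on the rates.

\smallskip

Section \ref{sec:models} defines the models and the analyses. Section \ref{sec:lemmas} collects probabilistic lemmas, and Section \ref{sec:likelihood} applies them to the likelihood function. The main theorem, its corollaries, and the result on long edges are proved in Section \ref{sec:main}.

\section{Site-Specific Markov Models on Trees}\label{sec:models}

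The state space is $[\kappa]=\{1,\dots,\kappa\}$ with $\kappa\ge2$. Unless stated otherwise, trees are unrooted and binary, with leaves labeled by $n\ge4$ taxa. For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry.

For $K\ge1$, let $\Theta_K$ be the compact set of reversible $\kappa\times\kappa$ rate matrices with off-diagonal entries in $[1/K,K]$. If $Q$ has stationary distribution $\pi$, then $\psi_s(a,b)=e^{sQ}(a,b)/\pi_b$ is symmetric in $a,b$. On a tree $T$ with edge lengths $t=(t_e)$, the stationary process gives a configuration $\sigma$ of states at all vertices the probability
\begin{equation}\label{eq:gibbs}
p_{T,t,Q}(\sigma)=\prod_v\pi_{\sigma_v}\prod_{e=uv}\psi_{t_e}(\sigma_u,\sigma_v).
\end{equation}
The distribution of the \emph{site pattern} $x$, the restriction of $\sigma$ to the leaves, is denoted $P_{T,t,Q}$.

\begin{definition}\label{def:PM}
Fix a symmetric matrix $R$ of positive exchangeabilities, and bounds $0<\pi_{\min}<1/\kappa$ and $0<r_{\min}\le r_{\max}$. A \emph{class} is a rate matrix $Q(\pi,r)$ with off-diagonal entries $rR_{ab}\pi_b$, where the profile $\pi$ has entries at least $\pi_{\min}$ and $r\in[r_{\min},r_{\max}]$. The set of classes is denoted $\cC$. An \emph{$m$-class profile mixture} is a probability measure on at most $m$ classes.
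\end{definition}

Clearly $\cC\subset\Theta_K$ for some $K$. Most of our arguments concern all of $\Theta_K$.

The data are generated as follows. There is a true metric tree $(T,t)$, and there are arbitrary matrices $Q_1,\dots,Q_N\in\Theta_K$. Configurations $\sigma_i\sim p_{T,t,Q_i}$ are drawn independently, and their site patterns $x_i$ are observed. By conditioning, this includes the case in which the $Q_i$ are sampled from any mixing distribution.

\begin{definition}\label{def:adequate}
Let $\nu=(\nu_1,\dots,\nu_N)$ be probability measures on $\Theta_K$. Put
$$
\cL_\nu(T',t')=\frac1N\sum_{i=1}^N\log\int P_{T',t',Q}(x_i)\,\nu_i(dQ),\qquad
\cL_0=\frac1N\sum_{i=1}^N\log P_{T,t,Q_i}(x_i).
$$
The triple $(T',t',\nu)$ is \emph{$\varepsilon$-adequate} if $\cL_\nu(T',t')\ge\cL_0-\varepsilon n$. Its \emph{posterior} at site $i$ is the probability measure $\gamma_i(dQ)\propto P_{T',t',Q}(x_i)\,\nu_i(dQ)$.
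\end{definition}

In an ordinary mixture analysis all the $\nu_i$ are equal. When a matrix is estimated at each site they are point masses.

Fitted edge lengths are restricted to an interval $[\ell,L]$. Except in Theorem \ref{thm:long}, we assume
\begin{equation}\label{eq:standing}
0<f\le t_e\le g\ \text{ for all }e,\qquad 0<\ell\le \frac f{4K^2},\qquad 4K^2g\le L<\infty .
\end{equation}
The margin allows for the identity $P_{T',t',Q}=P_{T',t'/\rho,\rho Q}$, which we will use with $1/(2K^2)\le\rho\le2K^2$. For the same reason we set
$$
\Theta=\Theta_{2K^3},\qquad \ell_1=\ell/(2K^2),\qquad L_1=2K^2L,
$$
and call a metric tree \emph{admissible} if its lengths lie in $[\ell_1,L_1]$.

It is important to separate two kinds of positive constants, both of which may change from line to line. The constants $c_0,C_0$ depend only on $\kappa$ and $K$. The number $g\le1/2$ is taken small in terms of these alone. The constants $c,C$ may also depend on $f,g,\ell,L$, and a subscript such as $C_\xi$ records a further dependence. No constant depends on $n$, $N$, the trees, or the $Q_i$.

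For $Q\in\Theta$, $0<s\le1$, and $a\ne b$, we have
\begin{equation}\label{eq:psi}
\pi_a\ge c_0,\quad c_0\le\psi_s(a,a)\le C_0,\quad c_0s\le\psi_s(a,b)\le C_0s,\quad \|\partial_s\psi_s\|\le C_0 .
\end{equation}
The logarithms of the factors in \eqref{eq:gibbs}, and their first two derivatives in the length, are bounded and Lipschitz on $\Theta\times[\ell_1,L_1]$. So for admissible trees
\begin{equation}\label{eq:lip}
|\log P_{T',s,Q}(x)-\log P_{T',s',Q'}(x)|\le Cn\left(\|s-s'\|+\|Q-Q'\|\right).
\end{equation}
Write $\partial_e$ for differentiation in the length of $e$, and let $h_e=\partial_e\log p$. This function depends only on the states at the ends of $e$. Differentiating under the sum gives
\begin{equation}\label{eq:score}
\partial_e\log P(x)=\EE[h_e\mid x],\qquad
\partial_e\partial_{e'}\log P(x)=\Cov(h_e,h_{e'}\mid x)+\one_{e=e'}\EE[\partial_eh_e\mid x].
\end{equation}
On admissible trees these derivatives are bounded by $C$.

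\section{Probabilistic Definitions and Lemmas}\label{sec:lemmas}

This section concerns a single site, with a rate matrix $Q\in\Theta$.

\subsection{Concentration}

A function is \emph{$A$-Lipschitz} if changing one argument changes its value by at most $A$. We use the bounded differences inequality \cite{McD89}: an $A$-Lipschitz function $G$ of $k$ independent variables satisfies $\log\EE e^{\lambda(G-\EE G)}\le\lambda^2A^2k/8$.

\begin{lemma}\label{lem:conc}
Let $U$ be a set of $k$ vertices of an admissible tree. For $u\in U$, let $y_u$ be a function of $\sigma_u$ and a noise variable, the noise variables being independent of each other and of $(\sigma_u)_{u\in U}$. Let $F$ be a $1$-Lipschitz function of $(y_u)$.
\begin{enumerate}
\item For every $\xi>0$ and real $\lambda$, $\ \log\EE e^{\lambda(F-\EE F)}\le\xi|\lambda|k+C_\xi\lambda^2k$.
\item If $y_u=\sigma_u$, then replacing the edge lengths $s$ by admissible lengths $s'$ changes $\EE F$ by at most $Ck\|s-s'\|$.
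\end{enumerate}
\end{lemma}

\begin{proof}
Root the tree at a leaf. All transition probabilities are at least $c$. So the transitions can be realized by independent random maps $[\kappa]\to[\kappa]$, one per edge, each constant with probability at least $c$. Regard the root state as one more constant map, and take the noise independent of all the maps.

Call $u$ \emph{determined} if one of the last $D$ maps leading to it is constant. Then $\sigma_u$ is a function of those maps. Let $Y$ count the undetermined vertices of $U$, and let $\tilde F$ be computed as $F$ is, with their states replaced by $1$. Then $|F-\tilde F|\le Y$, so $G=\tilde F+Y$ satisfies
$$F\le G,\qquad \EE G\le\EE F+2k(1-c)^D.$$
Also $G$ is a $2^{D+1}$-Lipschitz function of at most $(D+1)k$ independent variables. Choosing $D$ with $2(1-c)^D\le\xi$ gives (1) for $\lambda\ge0$. For $\lambda<0$, use $-F$.

For (2), couple the two processes optimally along each edge. If they disagree at a vertex with probability $q$, they disagree at its child with probability at most $(1-c)q+C\|s-s'\|$. Starting from agreement at the root, every such probability is at most $C\|s-s'\|/c$.
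\end{proof}

\subsection{Ancestral states}

A \emph{branch} is a rooted binary tree, possibly a single leaf, with or without one extra edge above its root. Let $G_a(x)$ be the probability of the pattern $x$ on its leaves, given state $a$ at its top vertex. For a positive vector $z$, define a probability distribution on patterns by
$$
G_a^z(x)\ \propto\ \frac{G_a(x)^2}{\sum_bz_bG_b(x)} .
$$
These distributions arise from the Fisher information. They can give large weight to patterns that are rare under $G_a$. We show that a simplified form of Fitch's rule \cite{Fit71} nevertheless recovers $a$ from them.

\begin{lemma}\label{lem:anc}
Every branch has an estimator $\hat a(x)\in[\kappa]$, depending only on its topology, with the following property. If the edge lengths lie in $(0,2g]$, then $\hat a\ne a$ has probability at most $C_0g$ under $G_a$ and under every $G_a^z$. For a single leaf, $\hat a$ is the observed state.
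\end{lemma}

\begin{proof}
As $z$ tends to the $a$th unit vector, $G_a^z$ tends to $G_a$. So it suffices to treat $G_a^z$. We examine the two operations from which branches are built.

First add an edge of length $s$ on top. With $M=e^{sQ}$, the new probabilities are $\tilde G_a=\sum_bM_{ab}G_b$. Normalize $z$ to have sum $1$, put $z'=M^Tz$, and define
$$|\varphi|_*^2=\sum_x\frac{\varphi(x)^2}{\sum_bz'_bG_b(x)}.$$
The denominator equals $\sum_bz_b\tilde G_b(x)$ and is a probability distribution. So $|\tilde G_a|_*\ge1$ by Cauchy--Schwarz, and clearly $|\tilde G_a|_*\ge M_{aa}|G_a|_*$. By \eqref{eq:psi}, $|G_b|_*^2\le1/z'_b\le C_0/s$, and $M_{ab}\le C_0s$ for $b\neq a$. For any event $E$, the triangle inequality therefore gives $|\tilde G_a\one_E|_*\le M_{aa}|G_a\one_E|_*+C_0\sqrt s$. Dividing by $|\tilde G_a|_*$ and squaring,
\begin{equation}\label{eq:edge}
\tilde G_a^z(E)\le2G_a^{z'}(E)+A g,
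\end{equation}
where $A$ depends only on $\kappa,K$.

Next join two branches, each with a top edge, at their top vertices. The probabilities $G_a$ multiply. So under $G_a^z$, the conditional law of either pattern, given the other, is the law $G_a^{z''}$ of that branch for some positive $z''$. It follows that bounds on probabilities of events in the two branches, if valid for all $z$, multiply.

Now assign values in $[\kappa]\cup\{?\}$ from the leaves upward, starting from the observed states. If two children have the same value, their parent receives it. If exactly one has the value $?$, the parent receives the other value. If they have different states, the parent receives $?$.

We claim that at the root of a rooted binary tree, for all $a$ and $z$, a state other than $a$ has probability at most $g$, and $?$ has probability at most $(2A+5)g$. This holds for a leaf. If it holds for two subtrees, then by \eqref{eq:edge} the bounds above their top edges are $w=(A+2)g$ and $u=(5A+10)g$. After joining, a wrong state has probability at most $w^2+2uw$, and $?$ has probability at most $u^2+2w$. For small $g$ this proves the claim. To finish, replace a final $?$ by the state $1$, and use \eqref{eq:edge} once more if there is a top edge.
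\end{proof}

\subsection{Disagreement sets}

Call a vector $s$ of lengths on $T$ \emph{comparable} if $t_e/2\le s_e\le2t_e$ for all $e$.

\begin{definition}\label{def:mod}
Let $s$ be comparable. A \emph{$b$-modification} of $(T,s)$ is an admissible binary tree $(T',t')$, with the same vertices and leaves, obtained by deleting $b$ edges and inserting $b$ edges. The other edges are \emph{retained}, and keep their lengths. A deleted edge may be reinserted with a new length.
\end{definition}

Let $V$ be the set of ends of the deleted edges, so $b\le|V|\le2b$. Since degrees are preserved, the inserted edges also have their ends in $V$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:tilt}
p_{T',t',Q}=p_{T,s,Q}\,\Phi,\qquad |\log\Phi|\le Cb,
\end{equation}
where $\Phi$ depends only on the states in $V$. We may thus study $T'$ while working on $T$. In the rest of this section, adjacency and distance refer to $T$.

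\begin{definition}
Given a set $V$ of vertices, a set $W$ of internal vertices is \emph{anchored} if each of its connected components meets $V$. For a configuration $\sigma$, let $\Pi_\sigma(W)$ be the product of the $t_e$ over the edges that meet $W$ and whose ends have different states. Let $Z(\sigma,V)$ be the largest size of an anchored set with $\Pi_\sigma(W)\le g^{|W|/6}$. The empty set qualifies.
\end{definition}

A connected set of size $j$ through a given vertex is traced by a walk of $2j-2$ steps, so there are at most $9^j$ such sets. Consequently
\begin{equation}\label{eq:count}
\sum_{W\text{ anchored}}18^{-|W|}\le\Big(1+\sum_{j\ge1}2^{-j}\Big)^{|V|}=2^{|V|}.
\end{equation}

Fix $\sigma$, a nonempty $V$, and a comparable $s$. A \emph{copy} is a random configuration drawn from $p_{T,s,Q}$, or from a modification \eqref{eq:tilt} with vertex set $V$, conditioned to equal $\sigma$ on some fixed set containing the leaves. Given two independent copies $\tau^1,\tau^2$, consider the vertices at which at least one differs from $\sigma$. Let $\mathbf W$ be the union of the components of this set that meet $V$.

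\begin{lemma}\label{lem:peierls}
Write $Z=Z(\sigma,V)$.
\begin{enumerate}
\item If $\sigma\sim p_{T,s,Q}$ with $s$ comparable, then $\EE e^{3Z}\le2^{|V|}$.
\item For every $\sigma$ and any two independent copies, $\PP(|\mathbf W|\ge w)\le e^{C|V|+3Z}8^{-w}$. Hence $\EE|\mathbf W|\le C(|V|+Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Generate $\sigma$ outward from a root. Given the past, the state changes across $e$ with probability at most $C_0t_e$. At most $3|W|$ edges meet $W$, so $\EE\,\Pi_\sigma(W)^{-1/2}\le\prod_e(1+C_0t_e^{1/2})\le C_0^{|W|}$. By Markov's inequality, $\Pi_\sigma(W)\le g^{|W|/6}$ has probability at most $(C_0g^{1/12})^{|W|}$. For small $g$ this is at most $(18e^3)^{-|W|}$, and \eqref{eq:count} applies.

(2) Fix an anchored set $W$. Given a pair with $\mathbf W=W$, reset both copies to $\sigma$ on $W$. This map respects the conditioning and is at most $\kappa^{2|W|}$-to-one. Both copies already equal $\sigma$ at the outside neighbors of $W$. So after the reset, the factors of \eqref{eq:gibbs} involving $W$ have product at least $c_0^{|W|}\Pi_\sigma(W)$ in each copy.

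At least $|W|$ edges leave $W$, since its vertices have degree three. On each of these edges where $\sigma$ has no change, some copy had a change before the reset, with a factor at most $C_0g$. If $\sigma$ changes on $j$ of them, then $g^{-j}\le\Pi_\sigma(W)^{-1}$. Comparing weights, and using \eqref{eq:tilt},
$$
\PP(\mathbf W=W)\le e^{C|V|}(C_0g)^{|W|}\,\Pi_\sigma(W)^{-3}.
$$
If $|W|>Z$, this is at most $e^{C|V|}(C_0\sqrt g)^{|W|}\le e^{C|V|}144^{-|W|}$. Summing with \eqref{eq:count} gives the bound for $w>Z$. For $w\le Z$ it is trivial.
\end{proof}

Let $x$ be the site pattern of $\sigma$, and $\Omega$ the set of configurations with this pattern. For $D\geq1$, let $\Omega_D\subset\Omega$ consist of those that equal $\sigma$ at distance $D$ or more from $V$. For a modification as in \eqref{eq:tilt}, with $p=p_{T,s,Q}$, put
$$
\Lambda=\log\frac{P_{T,s,Q}(x)}{P_{T',t',Q}(x)}=\log\frac{\sum_\Omega p}{\sum_\Omega p\Phi},\qquad
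\Lambda_D=\log\frac{\sum_{\Omega_D}p}{\sum_{\Omega_D}p\Phi}.
$$

\begin{lemma}\label{lem:local}
Let $s$ be comparable.
\begin{enumerate}
\item Let $h$ depend on the states in a set $V$ of at most four vertices, and $h'$ on the ends of an edge at distance $d$ from $V$, with $|h|,|h'|\le1$. If the covariance is computed under $p_{T,s,Q}$ and $x\sim P_{T,t,Q}$, then $\EE|\Cov(h,h'\mid x)|\le C8^{-d}$.
\item For any $b$-modification and any $\sigma$,
$$\sum_{e\text{ retained}}|\partial_e\log P_{T',t',Q}(x)-\partial_e\log P_{T,s,Q}(x)|\le C(b+Z).$$
\item For any $b$-modification and any $\sigma$, $\ |\Lambda-\Lambda_D|\le C(b+Z)/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) and (2), condition both copies on $x$ only. Exchange them outside $\mathbf W$. This is an involution, and it fixes $\mathbf W$ and the states of each copy on $V$. It preserves probabilities, because the copies agree at the outside neighbors of $\mathbf W$.

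In (1), the covariance is half the expectation of $(h(\tau^1)-h(\tau^2))(h'(\tau^1)-h'(\tau^2))$. The involution negates this product if the edge misses $\mathbf W$. So the covariance is at most $2\PP(|\mathbf W|\ge d)$ in absolute value, and Lemma \ref{lem:peierls} applies.

In (2), draw $\tau^1$ from $p\Phi$ and $\tau^2$ from $p$. By \eqref{eq:score}, the term for $e$ is $|\EE[h_e(\tau^1)-h_e(\tau^2)]|$. By the involution this is at most $C\,\PP(e\text{ meets }\mathbf W)$. The sum is at most $3C\,\EE|\mathbf W|$.

For (3), draw $(\tau^1,\tau^2)\in\Omega\times\Omega_D$ with weight $p(\tau^1)\Phi(\tau^1)p(\tau^2)$. For $0\le j<D$, exchange the copies on the part of $\mathbf W$ within distance $j$ of $V$. This is an involution of $\Omega\times\Omega_D$, and afterward the second copy has the states on $V$ that the first had before. In $p(\tau^1)p(\tau^2)$, only the factors of edges joining the exchanged part to the rest of $\mathbf W$ are altered. There are at most $3Y_j$ of these, where $Y_j$ counts the vertices of $\mathbf W$ at distance exactly $j$ from $V$. Reindexing the numerator below by the involution, and using Jensen's inequality,
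$$
e^{\Lambda-\Lambda_D}=\frac{\sum p(\tau^1)p(\tau^2)\Phi(\tau^2)}{\sum p(\tau^1)\Phi(\tau^1)p(\tau^2)}\ge\EE e^{-CY_j}\ge e^{-C\EE Y_j}.
$$
For some $j$, $\EE Y_j\le\EE|\mathbf W|/D\le C(b+Z)/D$. This is the lower bound on $\Lambda-\Lambda_D$. Placing $\Phi$ on the second copy instead gives the upper bound.
\end{proof}

\section{Analytic Aspects of the Likelihood}\label{sec:likelihood}

For comparable lengths $u$ on $T$, define
$$
\cE_u(T',t')=\frac1N\sum_{i=1}^N\sum_xP_{T,u,Q_i}(x)\log P_{T',t',Q_i}(x).
$$
This is the expected log-likelihood for an analyst who knows every $Q_i$, if the true lengths are $u$. We study it first as a function of the lengths, then as a function of the topology, and finally compare it with what the data provide.

\subsection{Edge lengths}

Fix $Q\in\Theta$, write $P=P_{T,t,Q}$, and let
$$I_{ee'}=\EE[\partial_e\log P\;\partial_{e'}\log P]=-\EE[\partial_e\partial_{e'}\log P]$$
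be the Fisher information. The next bound does not involve $f$, which is why $g$ can be chosen independently of $f$.

\begin{prop}\label{prop:fisher}
For every edge, $I_{ee}\ge1$. If $e\ne e'$ and the path between them has $d$ vertices, then $|I_{ee'}|\le10^{-d}\sqrt{I_{ee}I_{e'e'}}$.
\end{prop}

\begin{proof}
Let $p^e$ be obtained from \eqref{eq:gibbs} by omitting the factor of $e$. It is the distribution in which the two sides of $e$ are independent and keep their marginals. Define $p^{ee'}$ by omitting two factors, and let $P^e,P^{ee'}$ be the pattern distributions. Put
$$J_e=\sum_xP^e(x)^2/P(x)\ge1.$$

We first compare $I_{ee}$ with $J_e$. Let $v$ be an end of $e$. Given state $a$ at $v$, let $A_a$ be the probability of the part of $x$ across $e$, and $B_a$ that of the rest. Then
$$P=\sum_a\pi_aA_aB_a,\qquad \partial_eP=\sum_{a,b}\pi_aB_aQ_{ab}A_b,\qquad P^e=\sum_{a,b}\pi_aB_a\pi_bA_b.$$
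Thus $\partial_eP+C_0P\ge c_0P^e$. As the score has mean zero, $I_{ee}+C_0^2\ge c_0^2J_e$. Let $E$ be the event that the estimates of Lemma \ref{lem:anc} from the two sides of $e$ differ. Then $P(E)\le C_0g$ and $P^e(E)\ge c_0$, so $J_e\ge P^e(E)^2/P(E)\ge c_0/g$. For small $g$ we conclude that
\begin{equation}\label{eq:IJ}
I_{ee}\ge c_0J_e\ge1.
\end{equation}

Now let $v_1,\dots,v_d$ be the path from $e$ to $e'$. By \eqref{eq:score}, $I_{ee'}=-\EE\Cov(h_e,h_{e'}\mid x)$. Express the covariance through two independent copies, as in Lemma \ref{lem:local}. Pairs that agree at some $v_j$ contribute zero in total, as one sees by exchanging the copies on the side of the first such $v_j$ that contains $e$. By \eqref{eq:psi}, $|h_e|p\le C_0p^e$ and $|h_eh_{e'}|p\le C_0p^{ee'}$. Therefore
\begin{equation}\label{eq:two}
|I_{ee'}|\le C_0\sum_{\alpha,\beta}\left(\sum_x\frac{P^e(\alpha,x)P^{e'}(\beta,x)}{P(x)}+\sum_x\frac{P^{ee'}(\alpha,x)P(\beta,x)}{P(x)}\right).
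\end{equation}
Here $\alpha,\beta\in[\kappa]^d$ differ in every coordinate, and $P(\alpha,x)$ is the joint probability of the states $\alpha$ on the path and the pattern $x$.

A side branch leaves each $v_j$. Let $\hat a_j$ be its estimator, and let $E_\alpha$ be the event that $\hat a_j\ne\alpha_j$ for at least $d/2$ indices. Every $x$ lies in $E_\alpha\cup E_\beta$. Consider a distribution on $x$ proportional to one of
$$P^e(\alpha,x)^2/P(x),\qquad P^{e'}(\alpha,x)^2/P(x),\qquad P^{ee'}(\alpha,x),\qquad P(\alpha,x).$$
Given the rest of $x$, the pattern on the $j$th side branch has a law $G^z_{\alpha_j}$ in the first two cases, and $G_{\alpha_j}$ in the last two. By Lemma \ref{lem:anc}, in each case $E_\alpha$ has probability at most
$$q=2^d(C_0g)^{d/2}\le1.$$
The same holds with $\beta$ in place of $\alpha$. Applying Cauchy--Schwarz on $E_\alpha$ and on $E_\beta$, the first inner sum in \eqref{eq:two} is at most $2\sqrt{qJ_eJ_{e'}}$.

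For the second, put $M=q^{-1/4}$ and $U=\{x:P^{ee'}(x)>M^3P(x)\}$. Both $P^{ee'}$ and $P^e$ contain as a factor the marginal on the side of $e$ away from $e'$. Summing out that side and using Cauchy--Schwarz gives $\sum_x(P^{ee'})^2/P^e\le J_{e'}$. By Markov's inequality,
$$
P^{ee'}(U)\le P^{ee'}\{P^{ee'}>MP^e\}+M\,P^e\{P^e>M^2P\}\le\frac{J_{e'}+J_e}M\le\frac{2J_eJ_{e'}}M .
$$
A probability is at most its square root, so $P^{ee'}(U)\le q^{1/8}\sqrt{2J_eJ_{e'}}$. Since $P(\beta,x)\le P(x)$, the patterns in $U$ contribute at most this amount to the second sum, and those in $E_\alpha$ at most $q$. Those in $E_\beta\setminus U$ contribute at most $M^3q=q^{1/4}$.

Altogether $|I_{ee'}|\le C_0\kappa^{2d}q^{1/8}\sqrt{J_eJ_{e'}}$. By \eqref{eq:IJ} this is at most $(C_0g^{1/16})^d\sqrt{I_{ee}I_{e'e'}}$, which suffices for small $g$.
\end{proof}

\begin{prop}\label{prop:hessian}
There is a constant $\eta\in(0,\ell_1)$ with the following property. For each $s$ in the box $\cS=\{s:\|s-t\|\le\eta\}$,
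$$\nabla\cE_t(T,s)=-H(s-t),$$
where $H$ is a symmetric invertible matrix, and every row and column of $H^{-1}$ has absolute sum at most $C$.
\end{prop}

\begin{proof}
Let $H(s)$ be the negative Hessian of $\cE_t(T,\cdot)$. Then $H(t)$ is the average of the Fisher matrices of the sites. By Cauchy--Schwarz it satisfies the inequalities of Proposition \ref{prop:fisher}, and its diagonal entries lie in $[1,C]$. Scale it symmetrically to have unit diagonal. The off-diagonal absolute row sums are then at most $\sum_{d\ge1}2^{d+1}10^{-d}=1/2$. By the Neumann series, $H(t)^{-1}$ has absolute row sums at most $C$.

Let $s\in\cS$, which is comparable since $\ell_1\le f/8$. By \eqref{eq:score} and Lemma \ref{lem:local}(1), the entries of $H(s)$ and $H(t)$ for edges at distance $d$ are at most $C8^{-d}$. Each entry is also built from conditional expectations $\EE[h\mid x]$ of bounded functions of at most four states, with $h$ Lipschitz in $s$. For fixed $h$ we have $\partial_e\EE[h\mid x]=\Cov(h,h_e\mid x)$, and by Lemma \ref{lem:local}(1) the expected absolute values of these derivatives sum to at most $C$. Hence every entry of $H(s)-H(t)$ is at most $C\eta$ in absolute value. Its absolute row sums are thus at most $C\sum_d2^d\min(\eta,8^{-d})$, which tends to zero with $\eta$.

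Since $\nabla\cE_t(T,t)=0$, we may take for $H$ the average of $H(\cdot)$ on the segment from $t$ to $s$. For small $\eta$, another Neumann series bounds $H^{-1}$.
\end{proof}

We fix this $\eta$ and $\cS$ from now on.

\subsection{Topologies}

The next proposition says that the Kullback--Leibler divergence between two trees is at least proportional to the number of edges that must be repaired. The pruning in its proof is modeled on the subtree reduction of \cite{AS01}. The distances are log-determinant distances \cite{Ste94}, in which errors of ancestral estimation cancel from four-point sums, as in \cite{MHR13}.

\begin{prop}\label{prop:KL}
Let $(T',t')$ be admissible. After renaming its internal vertices, it is a $b$-modification of $(T,s)$, for some $b\ge0$ and $s\in\cS$ such that
$$\KL(P_{T,u,Q}\,\|\,P_{T',t',Q})\ge cb$$
for all $Q\in\Theta$ and all $u$ with $\|u-t\|\le\eta/2$.
\end{prop}

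\begin{proof}
\emph{The modification.} Say that an edge of $T$ and an edge of $T'$ \emph{match} if their lengths, under $t$ and $t'$, differ by at most $\eta$. As long as the trees have at least four leaves and share a cherry whose pendant edges match, remove that cherry from both, and identify the two new leaves. This ends with subtrees $S\subset T$ and $S'\subset T'$ on a common leaf set $Y$. Each $y\in Y$ is a taxon, or the root of a subtree common to $T$ and $T'$ with matching edges.

Call $y\in Y$ \emph{regular} if two conditions hold. First, its pendant edges in $S$ and $S'$ match. Second, for each $z\in Y$ within three edges of $y$ in either tree, the two paths from $y$ to $z$ have equally many edges, and these match in order. Let $k$ be the number of irregular leaves.

If $|Y|=3$, identify the two central vertices. At most $k$ edges then fail to match. If $|Y|\ge4$, a regular leaf lies in no cherry of either tree, since pruning has stopped. So the regular leaves have distinct neighbors in each tree. Identify these neighbors correspondingly, and identify the remaining $k-2$ internal vertices arbitrarily. An edge of $S$ avoiding those $k-2$ vertices is the pendant edge of a regular leaf, or joins the neighbors of two regular leaves. It is therefore a matching edge of $S'$.

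In both cases we retain the common matching edges, and obtain a $b$-modification with $b\le3k$. Here $s_e=t'_e$ on retained edges and $s_e=t_e$ on the others. It remains to bound the divergence below by $ck$.

\smallskip
\emph{Witnesses.} Fix $Q$ and $u$. The \emph{probes} of $y\in Y$ are $y$ itself if it is a taxon, and its two pruned children otherwise. For a probe $v$, let $\hat a_v$ be the estimate of Lemma \ref{lem:anc} from the subtree below $v$. Under $(T,u)$, let $\Gamma_v$ be the matrix of probabilities of $\hat a_v$ given $\sigma_v$. It is within $C_0g$ of the identity, so $1/2\le\det\Gamma_v\le2$.

If $d$ is the path length under $u$, the joint distribution of the estimates at two probes is the matrix $\Gamma_v^T\diag(\pi)e^{d(v,v')Q}\,\Gamma_{v'}$. Its determinant is $\big(\prod_a\pi_a\big)\exp(\tilde d(v,v')\tr Q)$, where
$$
\tilde d(v,v')=d(v,v')+o_v+o_{v'},\qquad o_v=\frac{\log\det\Gamma_v}{\tr Q}.
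$$
The offsets $o_v$ are bounded, and vanish at taxa. Define $\tilde d'$ in the same way under $(T',t')$, with the same estimators.

Let $D\ge17$ be a constant, chosen below. A pair of probes is a \emph{witness} if the two are within $D$ edges in $T$ or in $T'$, and $|\tilde d-\tilde d'|>\eta/4$. For a witness, one of the two determinants is at least $c$ and their ratio is bounded away from $1$. So some entry of the joint distribution differs by at least $c$ between the two models.

Suppose there are $w$ witnesses. Add the indicators of these entries, with suitable signs. Each probe lies in boundedly many witnesses, so the sum $F$ is a $C$-Lipschitz function of at most $2w$ estimates. Its means under $(T,u)$ and $(T',t')$ satisfy $\EE F-\EE'F\ge cw$. The subtrees below the probes are disjoint, so Lemma \ref{lem:conc}(1) applies on $T'$. The variational inequality for the divergence gives, for $\lambda>0$,
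$$
\KL\ge\lambda\EE F-\log\EE'e^{\lambda F}\ge(c\lambda-C\xi\lambda-C_\xi\lambda^2)\,w.
$$
Choosing $\xi$ and then $\lambda$ small, $\KL\ge cw$. We finish by showing that $w\ge ck$.

\smallskip
\emph{Counting witnesses.} Root $S$ at a leaf. The \emph{height} of any other vertex is the number of edges to the nearest leaf below it. A vertex of height at least $2$ is adjacent to no leaf, except possibly the root, so there are at most $k$ of them. Both children of a vertex of height at least $j+1$ have height at least $j$. Hence at most $2^{-9}k$ vertices have height at least $11$. The same holds in $S'$. A ball of radius $5$ has at most $94$ vertices. So at least $k/2$ irregular leaves $y$ have no vertex of height at least $11$ within five edges, in either tree.

For such a $y$, let $Y_y$ be the set of leaves within $15$ edges of $y$ in $S$ or in $S'$. Every internal vertex within three edges of $y$ has a member of $Y_y$ in each of its three directions. For the downward directions, use the heights of its children. For the upward direction, use the root or the height of its sibling. Thus no such vertex is suppressed in the restriction of $S$, or of $S'$, to $Y_y$.

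Suppose that no two probes of $Y_y$ form a witness. Each is within $17$ edges of a fixed probe of $y$ in one of the trees. So both $\tilde d$ and $\tilde d'$ from that probe are bounded, by a constant not depending on $D$. As all edges have length at least $\ell_1$, any two probes of $Y_y$ are a bounded number of edges apart. Choose $D$ at least this bound. Then $|\tilde d-\tilde d'|\le\eta/4$ for all pairs of probes of $Y_y$.

The offsets cancel in the differences between the three sums of the four-point condition \cite{SS03}. These differences therefore change by at most $\eta<2\ell_1$ between the two trees. So the two restrictions to $Y_y$ have the same quartets, and hence the same topology. Each internal edge length of the restriction is half of such a difference. So is the pendant length at a leaf with two probes. The pendant length at a taxon $v$ is $\frac12(\tilde d(v,v')+\tilde d(v,v'')-\tilde d(v',v''))$ for suitable probes $v',v''$. Corresponding lengths under $u$ and $t'$ thus differ by at most $\eta/2$.

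Paths of at most three edges from $y$ in the restriction consist of actual edges of both $S$ and $S'$. Since $\|u-t\|\le\eta/2$, it follows that $y$ is regular, a contradiction. So each of these $k/2$ or more leaves has a witness among the probes of $Y_y$. A witness serves only boundedly many $y$, and thus $w\ge ck$.
\end{proof}

\subsection{Data and approximate rate matrices}

For probability measures $\gamma=(\gamma_1,\dots,\gamma_N)$ on $\Theta$, put
$$
\cF_\gamma(T',t')=\frac1N\sum_i\int\log P_{T',t',Q}(x_i)\,\gamma_i(dQ),\qquad
\operatorname{err}(\gamma)=\frac1N\sum_i\int\|Q-Q_i\|\,\gamma_i(dQ).
$$
Even when $\operatorname{err}(\gamma)$ is small, $\cF_\gamma$ and $\cE_t$ may differ by order $n$. They are close in the following local sense.

\begin{definition}
Two functions of admissible trees are \emph{$\xi$-close} if their difference $\Delta$ satisfies
$$|\Delta(T,s)-\Delta(T',t')|\le\xi b\qquad\text{and}\qquad\|\nabla\Delta(T,s)\|\le\xi$$
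for every $s\in\cS$, every $b$, and every $b$-modification $(T',t')$ of $(T,s)$.
\end{definition}

\begin{prop}\label{prop:close}
For every $\xi>0$ there is an $\omega\in(0,\eta/2)$ with the following properties.
\begin{enumerate}
\item If $\|u-t\|\le\omega$, then $\cE_u$ and $\cE_t$ are $\xi$-close.
\item If $N\ge C_\xi\log n$, then with probability at least $1-e^{-N/C_\xi}$, the functions $\cF_\gamma$ and $\cE_t$ are $\xi$-close for all $\gamma$ with $\operatorname{err}(\gamma)\le\omega$, and
\begin{equation}\label{eq:Z}
\frac1N\sum_iZ(\sigma_i,V)\le|V|\quad\text{for all }V.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to prove the first inequality in the definition of closeness, for all small $\xi$. Indeed, increasing one length by $\sqrt\xi$ is a $1$-modification, and second derivatives are bounded by \eqref{eq:score}. So the first inequality implies the second with $C\sqrt\xi$ in place of $\xi$.

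By Lemma \ref{lem:peierls}(1), the inequality \eqref{eq:Z} fails for a given $V$ with probability at most $(2e^{-3})^{N|V|}$. There are at most $(2n)^j$ sets of size $j$, so \eqref{eq:Z} holds with the required probability. The same lemma gives $\EE Z\le|V|$ under any comparable lengths.

We must compare averages of the log-likelihood ratio $\Lambda$. By Lemma \ref{lem:local}(3) and the bounds on $Z$, replacing $\Lambda$ by $\Lambda_D$ changes each average by at most $Cb/D$. Fix $D$ so that this is at most $\xi b/8$.

All factors far from $V$ cancel in $\Lambda_D$. Thus $\Lambda_D$ depends on at most $C2^Db$ states and at most $C2^Db$ lengths. It is $C$-Lipschitz in the states, has partial derivatives at most $C$ in the lengths, and has Lipschitz constant $C2^Db$ in $Q$. Lemma \ref{lem:conc}(2) now proves (1) for small $\omega$.

For (2), replacing $Q$ by $Q_i$ at site $i$ changes the average of $\Lambda_D$ by at most $C2^D\omega b$, which is at most $\xi b/8$ for small $\omega$. The resulting average does not involve $\gamma$. Round the relevant lengths to a grid, with mesh depending on $\xi$, so that $\Lambda_D$ changes by at most $\xi b/8$. There are at most $(C_\xi n^3)^b$ choices of deleted edges, inserted edges, and rounded lengths. For each choice, apply Lemma \ref{lem:conc}(1) to the $N$ independent sites, with its parameter small compared with $2^{-D}\xi$. Chernoff's bound shows that the average is within $\xi b/8$ of its mean, except with probability $2e^{-c_\xi Nb}$. Summing over the choices and over $b\ge1$ completes the proof.
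\end{proof}

\section{Recovery of the Tree under Profile Mixture Models}\label{sec:main}

We first show that an adequate fit has nearly the right rate matrix at most sites, up to a common scale. The fitted tree need not be optimal or correct for this.

\begin{prop}\label{prop:sites}
For every $\omega>0$ there are $\varepsilon>0$ and $n_0$ such that, if $n\ge n_0$ and $N\ge C_\omega\log n$, the following holds with probability at least $1-e^{-N}$. For every $\varepsilon$-adequate $(T',t',\nu)$ with lengths in $[\ell,L]$, there is a $\rho\in[1/(2K^2),2K^2]$ for which the posteriors satisfy
$$\frac1N\sum_i\int\|\rho Q-Q_i\|\,\gamma_i(dQ)\le\omega.$$
\end{prop}

\begin{proof}
Put $\omega'=\min(\omega/4,1/(2K))$. We claim that there is a $\beta>0$, and for each $(T',t')$ a number $\rho>0$, such that for $Q,Q^*\in\Theta_K$ and $n\ge8$,
\begin{equation}\label{eq:bc}
\|\rho Q-Q^*\|\ge\omega'\quad\Longrightarrow\quad\sum_x\sqrt{P_{T',t',Q}(x)P_{T,t,Q^*}(x)}\le2e^{-\beta n}.
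\end{equation}

Two leaves at distance $d$ have joint distribution $\diag(\pi)e^{dQ}$. Let $d\in[2f,16g]$ and $d'\in[2\ell,\infty]$. If $\diag(\pi)e^{d'Q}=\diag(\pi^*)e^{dQ^*}$, then $\pi=\pi^*$ by taking row sums, and $d'<\infty$ by comparing ranks. Then $d'Q=dQ^*$, as both matrices are diagonalizable with real eigenvalues. By compactness there is a $\chi>0$ such that the two joint distributions differ by at least $2\chi$ in some entry whenever $\|(d'/d)Q-Q^*\|\ge\omega'$.

In a circular ordering of the leaves of $T$, the paths between consecutive leaves have fewer than $4n$ edges in total. So there are at least $n/8$ disjoint pairs of leaves joined by at most $16$ edges. For each pair record $(d,e^{-d'})$, where $d$ and $d'$ are its distances in the two trees. Divide the range of these points into small cells, and keep the $k\ge c_\omega n$ pairs in a fullest cell. Let $\rho=d'/d$ for one of them.

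If the cells are small enough and $\|\rho Q-Q^*\|\ge\omega'$, then one entry of the joint distribution differs by at least $\chi$, with the same sign, for all $k$ pairs. The number of pairs showing that entry is $1$-Lipschitz, and its two means differ by at least $\chi k$. By Lemma \ref{lem:conc}(1), thresholding it gives a test with both error probabilities at most $e^{-2\beta n}$. Cauchy--Schwarz on the acceptance region and its complement gives \eqref{eq:bc}.

By \eqref{eq:lip}, there are finite grids in $[\ell,L]$ and $\Theta_K$, independent of $n$, such that rounding $t'$ and $Q$ changes each log-probability by at most $\varepsilon n$. Take the second grid to have mesh at most $\omega'/(2K^2)$. Fix a tree with grid lengths, and its $\rho$. Call a grid matrix \emph{far} at site $i$ if $\|\rho Q-Q_i\|\ge\omega'$, and set
$$
M_i=\max_{Q\text{ in the grid}}\ \frac{P_{T',t',Q}(x_i)}{P_{T,t,Q_i}(x_i)}\,e^{\beta n\one\{Q\text{ far}\}} .
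$$
By \eqref{eq:bc}, $\EE\sqrt{M_i}$ is at most twice the size of the grid, and so at most $e^{\varepsilon n/2}$ for large $n$. Hence $\sum_i\log M_i\le3\varepsilon nN$, except with probability $e^{-\varepsilon nN}$. There are at most $(C_\varepsilon n)^{2n}$ trees with grid lengths, so this holds for all of them with the stated probability.

Now take an adequate triple. Use the $\rho$ and $M_i$ of its rounded tree, and call a matrix far if its rounding is far. Let
$$
\Delta_i=\varepsilon n+\log M_i-\log\int\frac{P_{T',t',Q}(x_i)}{P_{T,t,Q_i}(x_i)}\,\nu_i(dQ).
$$
Then $\Delta_i\ge0$ and $\gamma_i(\text{far})\le e^{\Delta_i-\beta n}$. By adequacy, the average of the $\Delta_i$ is at most $5\varepsilon n$. So the average of $\gamma_i(\text{far})$ is at most $10\varepsilon/\beta+e^{-\beta n/2}$, which is as small as we wish.

In particular, some matrix is not far at some site. Comparing off-diagonal entries puts $\rho$ in the stated range. Finally, $\|\rho Q-Q_i\|$ is at most $2\omega'$ when $Q$ is not far, and at most $C$ always.
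\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $\kappa\ge2$ and $K\ge1$ there is a $g>0$ with the following property. Let $0<f\le g$, $\ 0<\ell\le f/(4K^2)$, $\ 4K^2g\le L<\infty$, and $\delta>0$. Then there are $\varepsilon>0$, $n_0$, and $C_*$, depending only on these numbers, for which the statement below holds.

Let $T$ be a binary tree on $n\ge n_0$ taxa with edge lengths $t_e\in[f,g]$. Let $N\ge C_*\log n$ independent sites evolve on it under arbitrary matrices $Q_1,\dots,Q_N\in\Theta_K$. Then, with probability at least $1-e^{-N/C_*}$, the following is true simultaneously for all probability measures $\nu_1,\dots,\nu_N$ on $\Theta_K$. If $(T',t')$ maximizes $\cL_\nu$ among binary trees with lengths in $[\ell,L]$, and $(T',t',\nu)$ is $\varepsilon$-adequate, then
$$T'=T\qquad\text{and}\qquad\max_e|t'_e/\rho-t_e|\le\delta\ \text{ for some }\rho>0.$$
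\end{theorem}

\begin{proof}
We will choose a small $\xi_1$, and then a smaller $\xi_2$. Take the $\omega$ that Proposition \ref{prop:close} provides for $\xi_2$, and the $\varepsilon,n_0$ that Proposition \ref{prop:sites} provides for $\omega$. We work on the events of those two propositions. The constants $c,C$ below do not depend on $\xi_1,\xi_2$.

Take $\rho$ from Proposition \ref{prop:sites}. Divide all fitted lengths by $\rho$ and multiply all fitted matrices by $\rho$, keeping the same notation. The posteriors are now measures on $\Theta$ with $\operatorname{err}(\gamma)\le\omega$. The allowed interval of lengths lies in $[\ell_1,L_1]$ and contains $[f/2,2g]$.

For any allowed $(T'',t'')$, Jensen's inequality gives, as in the EM algorithm \cite{DLR77},
$$
0\ge\cL_\nu(T'',t'')-\cL_\nu(T',t')\ge\cF_\gamma(T'',t'')-\cF_\gamma(T',t').
$$
So $(T',t')$ also maximizes $\cF_\gamma$.

Write $(T',t')$ as a $b$-modification of $(T,s)$ by Proposition \ref{prop:KL}. The retained lengths are interior to the allowed interval, so $\partial_e\cF_\gamma(T',t')=0$ for every retained $e$. Apply Lemma \ref{lem:local}(2) and \eqref{eq:Z} to the retained edges, and the boundedness of the score to the $b$ others. This yields
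$$\|\nabla\cF_\gamma(T,s)\|_1\le Cb,$$
where $\|\cdot\|_1$ is the sum of absolute values. By closeness, $\nabla\cE_t(T,s)=\nabla\cF_\gamma(T,s)+v$ with $\|v\|\le\xi_2$. With $H$ from Proposition \ref{prop:hessian}, define $u=t-H^{-1}v$. Then $s-u=-H^{-1}\nabla\cF_\gamma(T,s)$, and so
\begin{equation}\label{eq:split}
\|u-t\|\le C\xi_2,\qquad\|s-u\|_1\le Cb .
\end{equation}
Thus $(T,u)$ is near the truth on every edge, and can be reached from $(T',t')$ by changes of total size $O(b)$.

Choose $\xi_2\le\xi_1$ so small that $C\xi_2$ is less than $\delta$ and less than the $\omega$ that Proposition \ref{prop:close} provides for $\xi_1$. Then $\|u-t\|\le\eta/2$, and $\cF_\gamma$ is $2\xi_1$-close to $\cE_u$. Pass from $(T',t')$ to $(T,s)$, and then along the segment in $\cS$ to $(T,u)$. We obtain
\begin{align*}
0\ \ge\ \cF_\gamma(T,u)-\cF_\gamma(T',t')
&\ \ge\ \cE_u(T,u)-\cE_u(T',t')-2\xi_1\left(b+\|s-u\|_1\right)\\
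&\ \ge\ cb-2\xi_1(1+C)b .
\end{align*}
The last step uses Proposition \ref{prop:KL}, since $\cE_u(T,u)-\cE_u(T',t')$ is an average of the divergences considered there. With $\xi_1<c/(2+2C)$, this forces $b=0$. So $T'=T$, and by \eqref{eq:split} the rescaled lengths are $s=u$, which is within $\delta$ of $t$.
\end{proof}

The order $\log n$ cannot be improved, since there are only $\kappa^{nN}$ alignments and $e^{\Theta(n\log n)}$ topologies. For fixed $n\ge n_0$ the error probabilities are summable in $N$, so the analyses below are strongly consistent for the topology.

In the three corollaries, $\cC\subset\Theta_K$ is as in Definition \ref{def:PM}, the number $g$ is that of Theorem \ref{thm:main}, and \eqref{eq:standing} holds. We say an analysis \emph{recovers the tree} if there are $n_0$ and $C_*$ such that it returns $T$ with probability at least $1-e^{-N/C_*}$, for all $n\ge n_0$, all $N\ge C_*\log n$, all such $(T,t)$, and all $Q_1,\dots,Q_N\in\cC$.

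\begin{cor}\label{cor:catalogue}
There is a finite catalogue of $m$ classes, depending only on $\cC,K,f,\ell,L$, such that maximum likelihood with these classes, with equal or with estimated weights, recovers the tree. The same holds for maximum likelihood over any family of mixing measures on $\Theta_K$ that contains the equally weighted catalogue. In particular, one may use more classes, or estimate the profiles, rates, and exchangeabilities within $\Theta_K$.
\end{cor}

\begin{proof}
By \eqref{eq:lip}, we can choose a finite subset of $\cC$ so dense that replacing a class by the nearest member changes each log-probability by at most $\varepsilon n/2$. For the uniform measure $\nu$ on this subset,
$$\cL_\nu(T,t)\ge\cL_0-\varepsilon n/2-\log m.$$
So once $n\ge(2/\varepsilon)\log m$, any joint maximizer $(T',t',\nu')$ is $\varepsilon$-adequate. As $(T',t')$ maximizes $\cL_{\nu'}$, Theorem \ref{thm:main} applies.
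\end{proof}

\begin{cor}\label{cor:sitewise}
Maximum likelihood with a separate class in $\cC$, or a separate matrix in $\Theta_K$, estimated at every site recovers the tree.
\end{cor}

\begin{proof}
Let $\nu_i$ be the point mass at the estimate for site $i$. The maximized log-likelihood is at least $\cL_0$.
\end{proof}

For PMSF we use the following formulation. Given a guide tree $(T^\circ,t^\circ)$ with lengths in $[\ell,L]$ and a mixture $\nu^\circ$ on $\cC$, both of which may depend on the data, let $\bar\pi_i$ be the posterior mean profile at site $i$. Then maximize $\cL_\nu$, where $\nu_i$ is uniform on the classes $Q(\bar\pi_i,r)$, with $r$ in a fixed finite set of rates.

\begin{cor}\label{cor:pmsf}
There are $\varepsilon^\circ>0$ and a finite set of rates for which PMSF recovers the tree, simultaneously for all $\varepsilon^\circ$-adequate guides $(T^\circ,t^\circ,\nu^\circ)$. Moreover, there are a finite catalogue and a $c^\circ>0$ such that, for large $n$, a guide is $\varepsilon^\circ$-adequate whenever $\nu^\circ$ is uniform on that catalogue and $(T^\circ,t^\circ)$ is a $b$-modification of $(T,t)$ with $b\le c^\circ n$.
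\end{cor}

\begin{proof}
The stationary distribution is Lipschitz on $\Theta$ and is unchanged by rescaling. By Proposition \ref{prop:sites}, for small $\varepsilon^\circ$ the average distance from $\bar\pi_i$ to the true profile is at most $C\omega$, with $\omega$ as small as we wish. Take $j$ rates that are $\omega$-dense in $[r_{\min},r_{\max}]$. By \eqref{eq:lip}, $\cL_\nu(T,t)\ge\cL_0-C\omega n-\log j$. So the second maximization is $\varepsilon$-adequate for small $\omega$ and large $n$, and Theorem \ref{thm:main} applies. The last statement follows from the proof of Corollary \ref{cor:catalogue} and \eqref{eq:tilt}.
\end{proof}

We close by showing that Corollary \ref{cor:catalogue} fails for long edges. The cause is long branch attraction. Two distant taxa agree more often than their fitted profile predicts, and the likelihood explains this by moving them together.

\begin{theorem}\label{thm:long}
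Let $K>\kappa$, let $\mathcal P$ be the set of profiles with entries at least $1/K$, and let the class of $\pi\in\mathcal P$ have off-diagonal rates $Q_{ab}=\pi_b$. Let $\log(8K)\le\ell\le L<\infty$, and let $\mu$ be a distribution on $\mathcal P$ whose support has more than $m$ points. Then there are arbitrarily large binary trees $T$ with the following property, for any true edge lengths in $[\ell,L]$.

Let the sites have independent profiles drawn from $\mu$. Maximize the likelihood over binary trees with lengths in $[\ell,L]$ and over mixtures of $m$ profiles in $\mathcal P$. Then almost surely, for all large $N$, no maximizer has topology $T$.
\end{theorem}

\begin{proof}
By compactness,
$$\chi=\min_{\pi^1,\dots,\pi^m\in\mathcal P}\int\min_j\|\pi-\pi^j\|^2\,\mu(d\pi)>0.$$
Fix an integer $k_0\ge3$ such that $\theta=e^{-k_0\ell}$ satisfies $K\theta\le1/2$ and $K^2\theta\le\chi/4$.

A \emph{block} is a complete rooted binary tree of depth $h$. Build $T$ from a path whose two ends are roots of blocks. To each interior vertex attach, by an edge, either a block or a single leaf, called a \emph{marker}. There are $M$ markers, spaced $k>k_0$ steps apart. We will take $M$, then $k$, then $h$ large. Let $y,z$ be the first two markers. Form $T'\ne T$ by exchanging $z$ with a block lying between them, so that $y$ and $z$ are joined by $k_0$ edges.

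Consider any weights $w_j$, profiles $\pi^j$, and fitted lengths on $T$. On $T'$ use the same weights, profiles, and lengths within blocks, and give all other edges length $\ell$. We show that this raises the expected log-likelihood by at least $\theta\chi/4$. All error terms below are uniform in the parameters.

For a nonzero nonnegative vector $v$, put $\operatorname{osc}v=\log(\max v/\min v)$. An edge of length $s$ sends $v$ to $e^{-s}v+(1-e^{-s})(\pi\cdot v)\one$. Since $\pi\cdot v\ge(\max v)/K$ and $e^{-s}\le1/(8K)$, the image has oscillation at most $\frac14\min(1,\operatorname{osc}v)$. Oscillation is subadditive under entrywise products. So for every pattern, the likelihood vector at the root of a block has oscillation at most $2^{-h}$. Also, the transition probabilities along a long path are $\pi_b(1+o(1))$.

Hence, uniformly in $x$, a class $\pi$ on $T$ has pattern probability
$$(1+o(1))\prod_{\text{blocks }B}P_\pi(x_B)\prod_{\text{markers }v}\pi(x_v),$$
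where $P_\pi(x_B)$ is the marginal on $B$. On $T'$ the same formula holds with the extra factor $1+\theta(\one\{x_y=x_z\}/\pi(x_y)-1)$. The gain in expected log-likelihood is therefore
\begin{equation}\label{eq:gain}
\EE\log\Big(1+\theta\Big(\one\{x_y=x_z\}\sum_j\frac{\gamma_j(x)}{\pi^j(x_y)}-1\Big)\Big)+o(1).
\end{equation}
Here $\gamma_j(x)$ is proportional to $w_j$ times the displayed product for $\pi^j$. The true distribution factors in the same way. So in \eqref{eq:gain} we may take the markers, given the true profile $\pi$, to be independent samples from $\pi$ that are independent of the blocks.

Let $J$ be the class with the largest weighted product when $y$ and $z$ are omitted, with ties broken by index. Given $\pi$, it is independent of $(x_y,x_z)$. Put $\zeta=\chi/(4K^2)$, and consider two classes of positive weight whose profiles differ by more than $\zeta$. Given $\pi$ and the blocks, their log-odds is a constant plus a sum of $M-2$ independent, identically distributed bounded terms, with variance bounded below. By the Berry--Esseen theorem, it lies within $M^{1/4}$ of zero with probability $O(M^{-1/4})$. Restoring $y$ and $z$ changes the odds by a factor of at most $K^2$. So with probability $1-o(1)$, the posterior $\gamma$ gives mass $1-o(1)$ to profiles within $\zeta$ of $\pi^J$.

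Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the gain \eqref{eq:gain} is at least
$$
\theta\Big(\EE\sum_a\frac{\pi_a^2}{\pi^J_a}-1-K^2\zeta\Big)-K^2\theta^2-o(1).
$$
But $\sum_a\pi_a^2/\pi_a^J-1=\sum_a(\pi_a-\pi^J_a)^2/\pi^J_a\ge\|\pi-\pi^J\|^2$, and this has expectation at least $\chi$. So the gain is at least $\theta\chi/2-o(1)\ge\theta\chi/4$.

For the tree thus fixed, there are finitely many patterns, and their probabilities are bounded away from zero. The average log-likelihood therefore converges almost surely to its expectation, uniformly in the fitted parameters. Eventually its maximum on $T'$ exceeds its maximum on $T$.
\end{proof}

In Theorem \ref{thm:long} the interval $[\ell,L]$ may contain the true lengths with the same margins as in \eqref{eq:standing}. The proof does use the lower bound on the fitted lengths, and we do not know whether the conclusion persists when short fitted edges are allowed. Nor do our arguments locate the edge length at which a bounded catalogue ceases to suffice.

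\end{document}
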